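# A one-invariant proof of the efficiency estimate for the proximal level bundle method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Kiwiel's efficiency estimate for the proximal level bundle method, under the original assumptions and with the original constant. The proof checks that each step of the method preserves one inequality. It involves no partition of the iterations into groups and no summation over iterations. A separate example shows that the constant cannot be improved.

## 1 Introduction

This note concerns the method of Kiwiel [Kiw92] for the problem

$$f^*=\min\{f(x):x\in S\}. \tag{1.1}$$

Here $S\subset\mathbb R^N$ is nonempty, compact and convex, with Euclidean diameter $D$, and $f$ is convex and Lipschitz continuous on $S$. At any $x\in S$ an oracle returns $f(x)$ and a subgradient $g_f(x)$ with $|g_f(x)|\le L$, where $L>0$.

Each trial point $x^j$ supplies a *cut* $f^j=f(x^j)+\langle g_f(x^j),\cdot-x^j\rangle\le f$. The method stores some of these cuts, a prox-center $x_c$, and bounds $f_{\rm low}\le f^*\le f_{\rm up}$ with gap $\Delta=f_{\rm up}-f_{\rm low}$. Its next trial point is the point of $S$ nearest to $x_c$ at which no stored cut exceeds the level

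$$f_{\rm lev}=f_{\rm up}-\kappa\Delta=\kappa f_{\rm low}+(1-\kappa)f_{\rm up}, \tag{1.2}$$

where $0<\kappa<1$ is fixed. If there is no such point, the lower bound is raised first.

The main result of [Kiw92], Theorem 3.5 there, states that at iteration $k$, for every $\epsilon>0$,

$$k>c(\kappa)(DL/\epsilon)^2\quad\Rightarrow\quad f_{\rm up}-f^*\le\Delta<\epsilon, \tag{1.3a}$$

$$c(\kappa)=\frac1{\kappa^2(1-\kappa^2)},\qquad \min c(\cdot)=c(1/\sqrt2)=4. \tag{1.3b}$$

Kiwiel's proof builds on the work of Lemaréchal, Nemirovskii and Nesterov [LNN91]. It divides the run into groups and bounds the length of each group by a telescoping sum. It then estimates the gaps backwards from the last group and adds the lengths as a geometric series. This takes four lemmas and two sequences of gaps. The later analyses of level methods that we know, such as [BTN05, CJN14, Lan15, MRG26], are also organized by groups, usually called phases.

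Our proof starts from the identity

$$c(\kappa)=\frac1{\kappa^2}+\frac1{1-\kappa^2}.$$

In the desired bound $k(\Delta/L)^2\le D^2/\kappa^2+D^2/(1-\kappa^2)$, we replace the first $D$ by the distance from the current point to the prox-center. The resulting stronger inequality passes directly from each step to the next.

The two geometric facts that we use, (3.2) and (3.3) below, are Kiwiel's. They are the substance of his Lemmas 3.1 and 3.2, and we derive them again. Our contribution is the invariant, which replaces the whole counting argument: the groups, their counters, the second gap sequence, and his Lemmas 3.3 and 3.4. We have not seen this invariant in the literature. The general device of replacing a global count by a potential is standard in amortized analysis [Tar85] and in the study of first-order methods [BaG19, BUG26].

We recall the algorithm in §2 and prove (1.3) in §3. The remaining sections are not needed for that proof: §4 treats some variants, and §5 shows that $c(\kappa)$ is sharp. Throughout, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean inner product and norm, $i{:}k$ stands for $i,\dots,k$, and co is the convex hull.

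## 2 The proximal level algorithm

The following is Algorithm 2.1 of [Kiw92], without the counters and auxiliary quantities that serve only its analysis. Variables that carry no iteration index are overwritten as the method runs. We write $\check f=\max_{j\in J}f^j$ for the current model.

**Algorithm 2.1**

**Step 0** (*Initialization*). Given $x^1\in S$, $\epsilon_{\rm opt}\ge0$ and $0<\kappa<1$, put $k=1$, $J=\{1\}$, $x_c=x^1$ and $f_{\rm low}=\min_Sf^1$. (Any $f_{\rm low}\in[\min_Sf^1,f^*]$ is also allowed.)

**Step 1** (*Level update*). Put $f_{\rm up}=\min_{j=1:k}f(x^j)$ and $\Delta=f_{\rm up}-f_{\rm low}$, and define $f_{\rm lev}$ by (1.2).

**Step 2** (*Stopping criterion*). Stop if $\Delta\le\epsilon_{\rm opt}$ or $g_f(x^k)=0$.

**Step 3** (*Level feasibility check*). If $\check f(x)\le f_{\rm lev}$ for some $x\in S$, go to Step 5.

**Step 4** (*Update lower bound*). Put $f_{\rm low}=\min_S\check f$, pick any $x_c\in\{x^j:j\in J\}$, and return to Step 1.

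**Step 5** (*Projection*). Let $x^{k+1}$ minimize $|x-x_c|^2/2$ over $x\in S$ subject to $f^j(x)\le f_{\rm lev}$, $j\in J$. Let $\lambda_j$ be Lagrange multipliers of these constraints, at most $N$ of them positive.

**Step 6** (*Objective evaluation*). Call the oracle at $x^{k+1}$.

**Step 7** (*Selection*). Delete from $J$ some, all or none of the indices with $\lambda_j=0$. Add $k+1$ to $J$, increase $k$ by 1, and return to Step 1.

As in [Kiw92], the availability of multipliers is part of Step 5; it is automatic when $S$ is polyhedral. By definition they satisfy $\lambda_j\ge0$, $\lambda_j[f^j(x^{k+1})-f_{\rm lev}]=0$ and

$$\Big\langle x^{k+1}-x_c+\sum_{j\in J}\lambda_jg_f(x^j),\,x-x^{k+1}\Big\rangle\ge0\qquad\forall x\in S.$$

Since the cuts are affine, the last condition may be written as

$$\langle x^{k+1}-x_c,\,x-x^{k+1}\rangle\ge\sum_{j\in J}\lambda_j[f_{\rm lev}-f^j(x)]\qquad\forall x\in S. \tag{2.1}$$

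Because $\check f\le f$, we always have $f_{\rm low}\le f^*\le f_{\rm up}$, and hence $0\le f_{\rm up}-f^*\le\Delta$. After Step 4 the new level is at least $\min_S\check f$, so Step 4 occurs at most once for each $k$. Thus $\Delta$ may take two values during one iteration. Our bound holds for both.

## 3 Convergence

**Theorem 3.1.** *Whenever Algorithm 2.1 reaches Step 2, we have $k(\Delta/L)^2\le c(\kappa)D^2$. Consequently, (1.3) holds for every $\epsilon>0$.*

**Proof.** Define the current point $y$ to be $x_c$ if Step 1 was entered from Step 0 or 4, and $x^k$ if it was entered from Step 7. We show, by induction on the visits to Step 2, that

$$\boxed{\;k\Big(\frac{\Delta}{L}\Big)^2\le\frac{|y-x_c|^2}{\kappa^2}+\frac{D^2}{1-\kappa^2}.\;} \tag{3.1}$$

The right side is at most $c(\kappa)D^2$, so this gives the stated bound and (1.3a). Relation (1.3b) follows from $4\kappa^2(1-\kappa^2)=1-(1-2\kappa^2)^2$.

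At the first visit, $k=1$ and $\Delta\le f^1(x^1)-\min_Sf^1\le LD$, so (3.1) holds. Suppose it holds at some visit, and let $\Delta_+$ and $y_+$ be the values at the next one.

*Case 1: Step 4 is executed.* The new lower bound exceeds $f_{\rm lev}=f_{\rm up}-\kappa\Delta$, while $k$ and $f_{\rm up}$ are unchanged. Hence $\Delta_+\le\kappa\Delta$, and

$$k\Big(\frac{\Delta_+}{L}\Big)^2\le\kappa^2c(\kappa)D^2=\frac{D^2}{1-\kappa^2}.$$

*Case 2: Steps 5–7 are executed.* Now $y_+=x^{k+1}$, $\Delta_+\le\Delta$, and $x_c$ is unchanged. We have $y=x^j$ for some $j\in J$, so

$$\kappa\Delta=f_{\rm up}-f_{\rm lev}\le f^j(y)-f^j(y_+)\le L|y_+-y|. \tag{3.2}$$

Moreover,

$$\langle y-x_c,\,y_+-y\rangle\ge0. \tag{3.3}$$

This is trivial if $y=x_c$. Otherwise $y$ came from the preceding projection, and Step 4 has not intervened. Thus the center is the same, the level (1.2) has not risen, and the cuts with positive multipliers are still stored. So (2.1) for that projection has a nonnegative right side at $x=y_+$, which gives (3.3).

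Using (3.1) and (3.2), and then (3.3), we obtain

$$(k+1)\Big(\frac{\Delta_+}{L}\Big)^2\le\frac{|y-x_c|^2+|y_+-y|^2}{\kappa^2}+\frac{D^2}{1-\kappa^2}\le\frac{|y_+-x_c|^2}{\kappa^2}+\frac{D^2}{1-\kappa^2}.\qquad\square$$

The termination and convergence statements of [Kiw92, §3] follow in the usual way.

**Corollary 3.2.** *If $\epsilon_{\rm opt}=\epsilon>0$, the method stops with $f_{\rm up}\le f^*+\epsilon$ and $k\le1+c(\kappa)(DL/\epsilon)^2$. If a run never stops, then $\Delta\to0$, the values $f_{\rm low}$, $f_{\rm lev}$ and $f_{\rm up}$ tend to $f^*$, and the distance from the best trial point to the solution set tends to zero.*

**Proof.** The index $k$ increases at least once in any two passes through Step 3, and $g_f(x^k)=0$ implies $f_{\rm up}=f^*$. So the first assertion follows from (1.3a). In an infinite run, Theorem 3.1 gives $\Delta\to0$, and all three values lie within $\Delta$ of $f^*$. The last assertion then holds because $f$ is continuous and $S$ is compact. □

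## 4 Modifications

The same induction applies to other methods of [Kiw92].

*Aggregation.* Let Step 7 discard arbitrary old cuts, provided that it stores $\tilde f=\sum_j\lambda_jf^j/\sum_j\lambda_j$ as an additional cut. (Nothing need be stored if all multipliers vanish.) Step 4 still picks a trial point whose own cut is stored. We have $\tilde f\le f$, and the right side of (2.1) equals $(\sum_j\lambda_j)[f_{\rm lev}-\tilde f(x)]$. Hence (3.3) remains true, and so does Theorem 3.1.

*Saddle-point problems and variational inequalities.* Algorithms 6.2 and 7.2 of [Kiw92] fix $f_{\rm up}=0$ and attach to $x^j$ the cut $f^j=\langle\Psi(x^j),\cdot-x^j\rangle$. Here $\Psi$ is the monotone operator of the problem, with $|\Psi|\le L$. In the saddle-point case the model contains further affine pieces as well.

The induction needs only that $f^j$ is $L$-Lipschitz with $f^j(x^j)\ge f_{\rm up}$, that $f_{\rm up}$ does not increase, and that $\Delta\ge0$. The first two requirements hold, and a negative gap would stop the method. Therefore these methods also satisfy $\Delta\le DL\sqrt{c(\kappa)/k}$. The recovery of an approximate solution from a small gap is a separate matter, treated in [Kiw92, §§6–7].

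## 5 A worst-case example

We now show that no other proof can give a smaller dimension-free constant in (1.3a). The example concerns the gap $\Delta$, on which the stopping test is based. As in the classical lower bounds [NYu83], the objective is a maximum of affine functions. The trial points lie on a screw line in the sense of [vNS41].

**Theorem 5.1.** *Let $0<\kappa<1$ and $c'<c(\kappa)$. There exist a problem (1.1) with $L=1$ and a run of Algorithm 2.1 that reaches Step 5 with $k\Delta^2>c'D^2$.*

**Proof.** (i) *The points.* Fix $0<\theta<\kappa$, $0<\rho\le1/2$ and an integer $m\ge0$. Let the indices $1{:}K$ consist of consecutive blocks $l=0{:}m$, where block $l$ has $\lfloor(\rho\theta^l)^{-2}\rfloor-1$ elements. Put $r_j=\rho\theta^l$ for $j$ in block $l$.

For $j=1{:}K+1$, let $t_j=\sum_{i<j}r_i^2$, and let $x^j\in L^2(\mathbb R)$ be $1/\sqrt2$ times the characteristic function of $[t_j,t_j+1]$. Embed the span of these points isometrically in $\mathbb R^N$, with $N=K+1$. Then

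$$|x^i-x^j|^2=\min\{|t_i-t_j|,1\}.$$

For $j=1{:}K$, define the unit vector $g^j=(x^j-x^{j+1})/r_j$ and the function $f^j=\langle g^j,\cdot-x^j\rangle$. The identity $2r_jf^j(x)=|x-x^{j+1}|^2-|x-x^j|^2-r_j^2$ gives

$$-r_j\le f^j(x^i)\le0,\qquad\text{with } f^j(x^i)=-r_j\ \text{ if }\ 0<t_i-t_j\le1. \tag{5.1}$$

By the choice of block sizes, the last condition holds whenever $i>j$ and $i-1$ lies in the block of $j$ or is the first index of the next block.

(ii) *The problem.* Put

$$z^i=x^i+(x^{i+1}-x^i)/\kappa,\qquad S=\operatorname{co}\{x^i,z^i:i=1{:}K\},\qquad f=\max_{j=1:K}f^j.$$

Then $x^{K+1}\in S$ and $D\le1+2\rho/\kappa$. By (5.1), $f(x^j)=f^j(x^j)=0$ for $j\le K$, so the oracle may return $g_f(x^j)=g^j$. Also

$$f^j(z^i)=f^j(x^{i+1})/\kappa-(1/\kappa-1)f^j(x^i)\ge-r_j/\kappa,$$

with equality for $i=j$. Hence

$$\min_Sf^j=f^j(z^j)=-r_j/\kappa. \tag{5.2}$$

(iii) *The run.* Start at $x^1$ with $\epsilon_{\rm opt}=0$ and $f_{\rm low}=\min_Sf^1$. Choose $x_c=x^k$ at Step 4, and delete all cuts with zero multipliers at Step 7. Let $k\le K$, and let $i$ be the first index of its block. We claim that iteration $k$ reaches Step 5 with $x_c=x^i$ and $\Delta=r_k/\kappa$, produces $x^{k+1}$, and leaves $J=\{i{:}k+1\}$. We argue by induction on $k$, noting that $f_{\rm up}=0$ throughout.

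If $k=1$, the values of $x_c$ and $\Delta$ come from Step 0 and (5.2). If $k>i$, they are inherited from iteration $k-1$. If $k=i>1$, then $J$ consists of $k$ and the preceding block. The level is $-r_{k-1}<-r_k/\kappa=\min_Sf^k$, so Step 4 is entered. Each cut of the preceding block equals $-r_{k-1}$ at both $x^k$ and $x^{k+1}$, and hence at $z^k$. Thus $\min_S\check f=-r_k/\kappa$ by (5.2), and Step 4 yields the claimed values.

In all cases the level is now $-r_k$. By (5.1), $f^j(x^{k+1})=-r_j\le-r_k$ for $j\in J$, with equality for $j=i{:}k$. So Step 5 is entered. Since

$$x^{k+1}-x^i+\sum_{j=i}^kr_kg^j=0,$$

the projection is $x^{k+1}$, with multipliers $r_k$ for $j=i{:}k$ and zero otherwise. This proves the claim.

(iv) *The limit.* At iteration $K$ we have

$$\frac{K\Delta^2}{D^2}\ge\frac{K\rho^2\theta^{2m}}{(\kappa+2\rho)^2}\longrightarrow\frac1{\kappa^2}\sum_{l=0}^m\theta^{2l}\qquad\text{as }\rho\downarrow0.$$

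The limit exceeds $c'$ when $\theta$ is close to $\kappa$ and $m$ is large. □

## 6 Conclusions

The efficiency estimate of the proximal level method follows from the single inequality (3.1). A projection adds at most $(\Delta/L)^2$ to its left side and at least that much to its right side. An update of the lower bound multiplies the left side by at most $\kappa^2$, which allows the distance term to be reset to zero. By Theorem 5.1, this accounting loses nothing in the worst-case constant.
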